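# Local optimality conditions for the multifacility location problem on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of placing $n$ new facilities at vertices of a finite connected graph $G=(V,E)$ with unit edge lengths so as to minimize a nonnegatively weighted sum of distances. On a median graph, a placement is known to be optimal if it cannot be improved by simultaneously moving each facility along at most one edge. For an arbitrary $G$ we determine exactly which moves must be allowed for such a test to be valid for all $n$ and all weights. These moves are described by gated sets and an equivalence relation on directed edges, and they can be listed in $O(|V|^2|E|)$ time. Moves along edges suffice if and only if $G$ is quasi-median, whereas in a locally connected graph no move can be omitted. We also associate with every $G$ a neighbourhood for which steepest descent reaches an optimum in the least number of steps that this neighbourhood permits. A single step may be NP-hard.

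## 1. Introduction

The subject of this paper is the relation between local and global minima in multifacility location. Let $G=(V,E)$ be a finite connected simple graph with at least two vertices, and let $d$ be its shortest-path metric, all edges having length one. The *multifacility location problem*, also called the minimum 0-extension problem, asks for a placement $X=(x_1,\dots,x_n)\in V^n$ minimizing

$$(P)\qquad F(X)=\sum_{i=1}^n\sum_{t\in V}a_{it}\,d(x_i,t)+\sum_{i<j}b_{ij}\,d(x_i,x_j),$$

where the weights $a_{it}$ and $b_{ij}$ are nonnegative.

Convexity properties of this problem on trees go back to [9]. Chepoi [7] solved $(P)$ on median graphs by minimum cuts. In a remark following his Theorem 1 he observed that, on a median graph, a nonoptimal placement can always be improved by moving every facility a distance at most one. We ask what takes the place of this property in other graphs: which moves are needed to certify optimality?

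For a single facility, the graphs in which moves of length one suffice were characterized by Bandelt and Chepoi [2], and moves of length at most $p$ were treated by Bénéteau, Chalopin, Chepoi and Vaxès [5]. For many facilities, the most general results we know concern orientable modular graphs. Hirai [15] proved a local optimality criterion on these graphs and used it to solve $(P)$ in polynomial time. Bounds for steepest descent were obtained by Hirai [16] and by Dvorak and Kolmogorov [12]. Their theory covers weighted edges and a wider class of objective functions, but it needs an orientable modular graph. On all other graphs $(P)$ is NP-hard, as shown by Karzanov [17]. Hardness does not settle our question, because a placement has exponentially many neighbours. On a complete graph, for example, Chepoi's property holds trivially.

We answer the question for every graph. Let $\sim$ be the least reflexive symmetric relation that contains the edges and for which all sets $\{y:x\sim y\}$ are gated. Two elementary rules divide the directed edges into classes. A pair of distinct vertices is *primitive* if it is related by $\sim$ and joined by a shortest path lying in one class. We prove that a set of moves certifies optimality for all instances on $G$ if and only if it contains all primitive pairs (Theorem 1). These pairs can be found in polynomial time (Theorem 2). Moreover, $k$ steps of steepest descent with respect to $\sim$ produce the best placement reachable in $k$ such steps (Theorem 3).

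It follows that Chepoi's property characterizes the quasi-median graphs (Theorem 4). For weakly median graphs, which are proposed for further study at the end of [7], the necessary length of a move equals the largest diameter of a prime gated subgraph (Theorem 5). This length is unbounded, although length one suffices on these graphs when $n=1$ [2].

Section 2 states the question precisely, and Section 3 defines the primitive pairs. The optimality conditions are established in Section 4. Section 5 contains the algorithmic consequences, Section 6 treats particular classes of graphs, and Section 7 lists some open problems.

## 2. Problem formulation

A *move set* is a reflexive relation $M\subseteq V\times V$. A placement $X$ is an *$M$-local minimum* if $F(X)\le F(Y)$ whenever $(x_i,y_i)\in M$ for all $i$. In accordance with the terminology of local search [18], we call $M$ *exact* if, for every $n$ and all weights, every $M$-local minimum is optimal. Let $\rho(G)$ be the least integer $p$ for which $\{(x,y):d(x,y)\le p\}$ is exact. Thus $\rho(G)=1$ for median graphs.

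**Example.** Let $K_4^-$ be the graph on $a,b,c,e$ in which only $a$ and $b$ are nonadjacent. Put

$$\begin{aligned}F(X)={}&4d(x_1,b)+2d(x_1,x_2)+2d(x_1,x_3)+3d(x_2,x_3)\\&+4[d(x_2,a)+d(x_2,c)]+4[d(x_3,a)+d(x_3,e)].\end{aligned}$$

Then $F(a,a,a)=16$ and $F(b,c,e)=15$. Suppose that $x_1\ne b$. If $x_2\notin\{a,c\}$ or $x_3\notin\{a,e\}$, then $F\ge4+12$. Otherwise either $x_2\ne x_3$ and $F\ge4+5+8$, or $x_2=x_3=a$ and $F\ge8+8$. Hence every improvement of $(a,a,a)$ moves the first facility a distance two, and $\rho(K_4^-)=2$.

## 3. Gated tolerances and primitive pairs

The *interval* $I(x,y)$ consists of all $z$ with $d(x,z)+d(z,y)=d(x,y)$. A set is *convex* if it contains the interval between any two of its vertices. A nonempty set $K$ is *gated* if for every vertex $w$ there is a vertex $\pi_K(w)\in K$, the *gate* of $w$, which belongs to $I(w,a)$ for all $a\in K$. The following facts are standard; see [11].

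**Lemma 1.** *Gated sets are convex, and a nonempty intersection of gated sets is gated. The map $\pi_K$ does not increase distances, and it is constant on $I(w,\pi_K(w))$.*

An *arc* $xy$ is an ordered pair of adjacent vertices. Paths and walks are regarded as sequences of arcs. On $V\times V$ we use the metric

$$D((x,y),(x',y'))=d(x,x')+d(y,y')$$

of the Cartesian product $G\square G$.

### 3.1. Gated tolerances

For a relation $R\subseteq V\times V$ put $R[x]=\{y:(x,y)\in R\}$ and $R[K]=\bigcup_{x\in K}R[x]$. Let $R^k$ denote the $k$-fold composition of $R$.

We call $R$ a *gated tolerance* if it is reflexive and symmetric, contains all arcs, and has all sets $R[x]$ gated. The relation $V\times V$ is an example. By Lemma 1 there is a least gated tolerance $T$, and we write $x\sim y$ for $(x,y)\in T$. Precursors of this notion are the thickenings of [6] and the admissible relations on oriented modular graphs of [12].

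When $R$ is fixed, we abbreviate $\pi_{R[x]}$ to $\pi_x$.

**Lemma 2.** *Let $R$ be a gated tolerance.*

1. *If $(x,y)\in R$ and $u,v\in I(x,y)$, then $(u,v)\in R$.*
2. *If $b\in I(a,w)$, then $\pi_b(w)\in I(\pi_a(w),w)$.*
3. *$R^k$ is a gated tolerance for every $k\ge1$.*
4. *$R$ induces an isometric subgraph of $G\square G$.*

**Proof.** (1) Both $R[x]$ and $R[y]$ contain $x$ and $y$, and hence $u$. Thus $R[u]$ contains $x$ and $y$, and hence $v$.

(2) By induction along a shortest path we may assume that $a$ and $b$ are adjacent. Put $c=\pi_a(w)$. Since $b\in R[a]$, we have $c\in I(b,w)$, and so $b\in I(a,c)$. By (1), $c\in R[b]$. Therefore $\pi_b(w)\in I(c,w)$.

(3) It is enough to show that $R[K]$ is gated whenever $K$ is. Given $w$, put $b=\pi_K(w)$. For $a\in K$ and $c\in R[a]$, part (2) gives $\pi_b(w)\in I(\pi_a(w),w)\subseteq I(c,w)$. So $\pi_b(w)$ is the gate of $w$ in $R[K]$.

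(4) Let $(x,y)$ and $(x',y')$ be distinct elements of $R$. By induction it suffices to find an element of $R$ adjacent to one of them and closer to the other. If $\pi_x(y')\ne y$, we can move $y$ one step towards $\pi_x(y')$ inside the convex set $R[x]$. So assume that $\pi_x(y')=y$, and likewise that $\pi_y(x')=x$ and $\pi_{y'}(x)=x'$.

The first equality implies $x\ne x'$. Let $x_1$ be a neighbour of $x$ in $I(x,x')$. The third equality gives $x'\in I(x,y')$, whence $x_1\in I(x,y')$. Since $x_1\in R[x]$, the first gives $y\in I(x_1,y')$. Thus $d(x_1,y)=d(x,y)-1$. But the second equality gives $x\in I(y,x')$, whence $d(x_1,y)=d(x,y)+1$, a contradiction. □

### 3.2. Equivalence classes of arcs

Let $\equiv$ be the equivalence relation on arcs generated by the following rules:

- **(E1)** $ab\equiv a'b'$ if $d(a,a')+d(b,b')<d(a,b')+d(b,a')$;
- **(E2)** $ac\equiv cb$ if $a\sim b$, $d(a,b)=2$, and $c$ is the only common neighbour of $a$ and $b$.

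Rule (E1) is a directed form of the Djoković–Winkler relation [10, 14]. Rule (E2) is a directed form of a relation used by Feder [13] for Cartesian factorization, restricted here to related pairs. Both rules are invariant under reversal of the two arcs. By (E1), the six arcs of a triangle are equivalent, and $ac\equiv c'b$ in every induced 4-cycle $a,c,b,c'$.

A pair $(x,y)$ is *primitive of class $S$*, where $S$ is an equivalence class of arcs, if $x\neq y$, $x\sim y$, and all arcs of some shortest path from $x$ to $y$ belong to $S$. Every arc is primitive. In $K_{2,3}$ the only other primitive pairs are formed by the two vertices of degree three. In the 6-cycle all pairs of distinct vertices are primitive.

For a set $S$ of arcs, let $\bar S$ be the set of the remaining arcs. An *$S$-walk* is a walk, possibly of length zero, with all its arcs in $S$.

**Lemma 3.** *Let $S$ be a union of equivalence classes.*

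1. *If $x\sim y$, there is a unique $z=g_S(x,y)\in I(x,y)$ admitting an $S$-walk from $x$ to $z$ and an $\bar S$-walk from $z$ to $y$. Every shortest path from $x$ to $y$ has exactly $d(x,z)$ arcs in $S$.*
2. *The map $Q_S=(g_S,g_{\bar S}):T\to V\times V$ does not increase $D$.*

**Proof.** If there are an $S$-walk from $a$ to $b$ and an $\bar S$-walk from $a'$ to $b'$, then

$$d(a,b')+d(b,a')\le d(a,a')+d(b,b').\tag{1}$$

For two single arcs this says that (E1) does not apply. The general case follows by summing over all pairs of arcs, one from each walk, since the sum telescopes as in [14].

Take any shortest path from $x$ to $y$. Suppose that it has consecutive arcs $ac\notin S$ and $cb\in S$. By Lemma 2(1), $a\sim b$, so by (E2) the vertices $a,b$ have another common neighbour $c'$. If $c'$ were adjacent to $c$, the two triangles would give $ac\equiv cb$. Hence $a,c,b,c'$ is an induced 4-cycle, with $ac'\in S$ and $c'b\notin S$. Replace $c$ by $c'$. Repeating this operation, we bring all arcs of $S$ to the beginning of the path without changing their number. This proves the first assertion except for uniqueness.

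Let $z$ and $z'$ have the stated property for $(x,y)$ and $(x,y')$, respectively. Apply inequality (1) to the walks from $x$ to $z$ and from $z'$ to $y'$, and use $z'\in I(x,y')$. This gives the first of the relations

$$z'\in I(z,y'),\qquad z\in I(z',y),\tag{2}$$

and the second is symmetric. For $y=y'$ they imply $z=z'$.

By Lemma 2(4), the second assertion has to be checked only for adjacent elements of $T$. Consider $(x,y)$ and $(x,y')$, where $y,y'$ are adjacent and $d(x,y)\le d(x,y')$. By (2),

$$2d(z,z')=[d(z,y')-d(z,y)]+[d(z',y)-d(z',y')]\le2.$$

Suppose that $yy'\notin S$. Then there is an $\bar S$-walk from $z$ to $y'$. Inequality (1), applied to the walk from $x$ to $z'$ and to this walk, gives $z'\in I(x,z)$. Together with (2) this yields

$$d(x,y')+2d(z,z')=d(x,z)+d(z,y')\le d(x,y)+1,$$

so $z=z'$.

Thus $g_S$ changes by at most one, and it changes only if $yy'\in S$. In the same way $g_{\bar S}$ changes by at most one, and only if $yy'\notin S$. A change of the first coordinate reduces to this case, since $Q_S(x,y)=Q_{S'}(y,x)$, where $S'$ consists of the reversed arcs of $\bar S$. □

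In particular, if $(x,y)$ is primitive of class $S$, then every shortest path from $x$ to $y$ lies in $S$.

## 4. Problem reduction and optimality conditions

### 4.1. Reduction to rigid pairs

An *operation* is a map $g:V\times V\to V$ with $g(t,t)=t$ for all $t$. A random operation is a *fractional polymorphism* if

$$\mathbf E\,d(g(p),g(q))\le\tfrac12D(p,q)\qquad\text{for all }p,q\in V\times V.\tag{3}$$

This notion, and the use of Farkas' lemma below, come from valued constraint satisfaction [8]. Applying $g$ coordinatewise, we obtain for every instance of $(P)$

$$\mathbf E\,F(g(X,Y))\le\tfrac12\,(F(X)+F(Y)).\tag{4}$$

Taking $p=(x,y)$ in (3), first with $q=(x,x)$ and then with $q=(y,y)$, we get

$$g(x,y)\in I(x,y)\ \text{ almost surely},\qquad\mathbf E\,d(x,g(x,y))=\tfrac12d(x,y).\tag{5}$$

A fair choice between the projections $e_1(x,y)=x$ and $e_2(x,y)=y$ is a fractional polymorphism. Call an operation *admissible* if it has positive probability in some fractional polymorphism. There are finitely many operations, so by averaging we obtain a fractional polymorphism in which every admissible operation has positive probability. We fix one such distribution.

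A pair $(x,y)$ with $x\ne y$ is *rigid* if $g(x,y)\in\{x,y\}$ for all admissible $g$. By (5), all arcs are rigid. For $x\neq y$, let $A(x,y)$ be the set of admissible $g$ with $g(x,y)=y$. Again by (5), this set has probability at most $1/2$, with equality exactly when $(x,y)$ is rigid.

Two rigid pairs $p,q$ are *synchronous* if $A(p)=A(q)$. The preceding observation gives, for any pair $q$ of distinct vertices,

$$p\text{ rigid and }A(p)\subseteq A(q)\quad\Longrightarrow\quad q\text{ is rigid and synchronous with }p.\tag{6}$$

If $g$ is admissible, so is $(x,y)\mapsto g(y,x)$. Hence reversing pairs preserves both rigidity and synchrony.

**Lemma 4.** (1) *If $X$ is not optimal, there is a placement $Y$ with $F(Y)<F(X)$ such that the pairs $(x_i,y_i)$ with $x_i\ne y_i$ are rigid and mutually synchronous.*

(2) *A move set is exact if and only if it contains all rigid pairs.*

**Proof.** (1) The function $F_\lambda(Z)=F(Z)+\lambda\sum_i d(z_i,x_i)$ has the form $(P)$ for all $\lambda\ge0$. Take the least $\lambda$ for which $X$ minimizes $F_\lambda$. Then $\lambda>0$, and $F_\lambda$ has minimizers other than $X$. Among these choose $Y$ with $\sum_i d(x_i,y_i)$ least. Clearly $F(Y)<F(X)$.

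For each admissible $g$, the placement $g(X,Y)$ minimizes $F_\lambda$ by (4), and its coordinates lie in the intervals $I(x_i,y_i)$ by (5). By the choice of $Y$ it equals $X$ or $Y$. This proves the assertion.

(2) Sufficiency follows from part (1). Conversely, let $M$ be exact. Introduce one new facility for each ordered pair of distinct vertices, so that placements are the same as operations. For $c\ge0$, the function

$$h\mapsto\sum_{p,q\in V\times V}c_{pq}\,d(h(p),h(q))$$

has the form $(P)$ up to a constant, the diagonal pairs acting as fixed facilities.

Let $H$ be the set of operations $h$ with $(x,h(x,y))\in M$ for all $x,y$. Let $\delta_h$ be the vector with entries $d(h(p),h(q))-d(e_1(p),e_1(q))$. By exactness, if $c\ge0$ and $c\cdot\delta_h\ge0$ for all $h\in H$, then $c\cdot\delta_{e_2}\ge0$. Farkas' lemma provides numbers $\mu_h\ge0$ with

$$\sum_{h\in H}\mu_h\delta_h\le\delta_{e_2}.$$

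For small $\varepsilon>0$, give mass $\varepsilon\mu_h$ to each $h\in H$, an additional mass $1/2-\varepsilon$ to $e_2$, and the remaining mass to $e_1$. The resulting random operation $g$ satisfies $\mathbf E\,\delta_g\le\delta_{e_2}/2$, which is (3). So every $h$ with $\mu_h>0$ is admissible.

Now let $(x,y)$ be rigid. The entry of $\delta_{e_2}$ at $p=(x,y)$, $q=(y,y)$ is negative. Hence $h(x,y)\ne x$ for some $h\in H$ with $\mu_h>0$. Rigidity gives $h(x,y)=y$, and so $(x,y)\in M$. □

It remains to identify the rigid pairs.

### 4.2. Primitive pairs are rigid

**Lemma 5.** *Let $(a,b)$ be rigid.*

1. *If $x\in I(a,w)$ and $g\in A(a,b)$, then $g(x,w)\in I(b,w)$.*
2. *Every arc of a shortest path from $a$ to $b$ is synchronous with $(a,b)$.*

**Proof.** Consider the triangle inequality

$$d(g(a,b),w)\le d(g(a,b),g(x,w))+d(g(x,w),w).$$

The left side has mean $\frac12[d(a,w)+d(b,w)]$. By (3), the right side has mean at most $\frac12[d(a,x)+d(b,w)+d(x,w)]$, which is the same number. So equality holds for every admissible $g$. This proves the first assertion.

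Take $w=b$ and $x\in I(a,b)\setminus\{b\}$. Then $A(a,b)\subseteq A(x,b)$, and $(x,b)$ is synchronous with $(a,b)$ by (6). After reversal we can shorten the pair at its other end in the same way. This proves the second assertion. □

For a synchrony class $C$ of rigid pairs, let $R_C$ be the union of $C$ and the diagonal of $V\times V$.

**Lemma 6.** *If $K$ is gated, then $R_C[K]$ is gated, and the gate of a vertex $w$ in $R_C[K]$ belongs to $R_C[\pi_K(w)]$.*

**Proof.** Put $x=\pi_K(w)$. The set $\bigcap_{b\in R_C[K]}I(b,w)$ contains $w$. Let $z$ be a vertex of this set farthest from $w$. Then $z\in I(x,w)$, so $\pi_K(z)=x$.

Let $g$ belong to the common set $A(p)$, $p\in C$. We claim that $g(x,z)\in I(b,z)$ for every $b\in R_C[K]$. If $b\in K$, this follows from $I(x,z)\subseteq I(b,z)$. Otherwise $(a,b)\in C$ for some $a\in K$, and Lemma 5(1) applies because $x\in I(a,z)$.

The choice of $z$ now forces $g(x,z)=z$. By (6), either $z=x$ or $(x,z)\in C$. Hence $z\in R_C[x]$, and $z$ is the required gate. □

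**Lemma 7.** *Equivalent arcs are synchronous, and primitive pairs are rigid.*

**Proof.** For every ordering $C_1,\dots,C_k$ of all synchrony classes, form the composition of $R_{C_1},\dots,R_{C_k}$. Let $R$ be the intersection of these compositions. It is reflexive and contains every arc. It is symmetric because reversal permutes the classes. By Lemmas 1 and 6, all sets $R[x]$ are gated. Consequently $T\subseteq R$.

Let $x\sim y$, and fix any ordering. Put $K_0=\{x\}$ and $K_j=R_{C_j}[K_{j-1}]$, and let $z_j$ be the gate of $y$ in $K_j$. Then $z_0=x$ and $z_k=y$. Since $K_{j-1}\subseteq K_j$, we have $z_j\in I(z_{j-1},y)$. Lemmas 5(2) and 6 therefore give the following statement.

$(*)$ *Some shortest path from $x$ to $y$ passes successively through $z_0,\dots,z_k$. Moreover $(z_{j-1},z_j)\in R_{C_j}$, and the arcs between $z_{j-1}$ and $z_j$ belong to $C_j$.*

Suppose that $ab$ and $a'b'$ satisfy (E1). The sets $A(a,b)\setminus A(a',b')$ and $A(a',b')\setminus A(a,b)$ have the same probability $\eta$, and

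$$\mathbf E\,d(g(a,b),g(a',b'))=(\tfrac12-\eta)[d(a,a')+d(b,b')]+\eta\,[d(a,b')+d(b,a')].$$

By (3), $\eta=0$, so the arcs are synchronous.

Suppose next that $ac$ and $cb$ satisfy (E2) but are not synchronous. Apply $(*)$ to $(a,b)$ with the class of $cb$ preceding that of $ac$. We obtain a shortest path different from $a,c,b$, which is impossible. Thus equivalent arcs are synchronous.

Finally, let $(x,y)$ be primitive. By Lemma 3(1), all arcs of the path in $(*)$ are equivalent, and hence synchronous. So $z_{j-1}\ne z_j$ for only one $j$, and $(x,y)\in C_j$. □

### 4.3. A random retraction

For the converse we must construct admissible operations. We project a pair of vertices onto a gated tolerance, giving random weights to the displacements of its two members. The use of all weights between 0 and 1 is modelled on Hirai's fractional join in modular semilattices [15]. Here the intervals need not be lattices, and gate maps take the place of the modular law.

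**Lemma 8.** *For every gated tolerance $R$ there is a random map $\Phi:V\times V\to R$ which fixes each element of $R$ and satisfies*

$$\mathbf E\,D(\Phi(p),\Phi(q))\le D(p,q)\qquad\text{for all }p,q.\tag{7}$$

**Proof.** It suffices to construct such a map from $R^2$ to $R$. Indeed, the relations $R,R^2,R^4,\dots$ are gated tolerances and eventually equal $V\times V$, so we can compose independently chosen maps.

Choose $\theta$ uniformly in $(0,1)$; we may assume that it is irrational. For $(x,y)\in R^2$, minimize

$$(1-\theta)\,d(x,u)+\theta\,d(y,v)\quad\text{over}\quad\Omega(x,y)=\{(u,v)\in R:\ u,v\in I(x,y)\}.$$

Since $\pi_v(x)\in I(x,v)$ and $\pi_u(y)\in I(u,y)$, every minimizer satisfies

$$u=\pi_v(x),\qquad v=\pi_u(y).\tag{8}$$

Take $t\in R[x]\cap R[y]$. By Lemma 2(2),

$$v\in I(\pi_x(y),y)\subseteq I(t,y)\subseteq R[y].\tag{9}$$

Thus $y\in R[v]$, and symmetrically $x\in R[u]$.

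*Step 1: monotonicity and uniqueness.* Let $(x,y),(x',y)\in R^2$ with $x\in I(x',y)$, and let $(u,v)$ and $(u',v')$ be respective minimizers. Order $I(x',y)$ by writing $a\preceq b$ if $a\in I(x',b)$, or equivalently $b\in I(a,y)$. Put $r(a)=d(x',a)$. Both objective functions differ by constants from

$$c(a,b)=(1-\theta)\,r(a)-\theta\,r(b).$$

We claim that $u'\preceq u$ and $v'\preceq v$. Define

$$u^+=\pi_{v'}(u),\qquad v^+=\pi_{u^+}(y),\qquad v^-=\pi_{u'}(v),\qquad u^-=\pi_{v^-}(x').$$

As $y\in R[v']$, we have $u\preceq u^+$. As $u'$ is the gate of $x'$ in $R[v']$, we have $u'\preceq u^+$. Lemma 2(2) and (8) then give $v,v'\preceq v^+$.

Similarly, $v^-\preceq v$ because $x'\in R[u']$, and $v^-\preceq v'$ because $v'$ is the gate of $y$ in $R[u']$. Lemma 2(2) gives $u^-\preceq u'$ and $u^-\preceq\pi_v(x')\preceq u$, the last relation holding since $u\in R[v]$. In particular,

$$(u^+,v^+)\in\Omega(x,y),\qquad(u^-,v^-)\in\Omega(x',y).$$

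By Lemma 1, the map $\pi_{v'}$ sends $u^-,u$ to $u',u^+$, and the map $\pi_{u'}$ sends $v,v^+$ to $v^-,v'$. These maps do not increase distances, so

$$r(u^+)-r(u')\le r(u)-r(u^-),\qquad r(v')-r(v^-)\le r(v^+)-r(v).$$

Hence $c(u^+,v^+)+c(u^-,v^-)\le c(u,v)+c(u',v')$, and minimality yields $c(u^+,v^+)=c(u,v)$. Since $\theta$ is irrational, $r(u^+)=r(u)$ and $r(v^+)=r(v)$. Thus $u^+=u$ and $v^+=v$, which proves the claim.

For $x=x'$ the claim shows that the minimizer is unique. We denote it by $\Phi(x,y)$, using the same $\theta$ for all pairs. Evidently $\Phi$ fixes $R$.

*Step 2: the two mean displacements are equal.* The minimum value is a continuous piecewise linear function of $\theta\in[0,1]$. It vanishes at $0$ and at $1$, because $(x,x),(y,y)\in\Omega(x,y)$. Its derivative is $d(y,v)-d(x,u)$ almost everywhere. Integration gives

$$\mathbf E\,d(x,u)=\mathbf E\,d(y,v).\tag{10}$$

*Step 3: proof of (7).* By Lemma 2(4), applied to $R^2$, and by symmetry, we may take $p=(x,y)$ and $q=(x',y)$, where $x,x'$ are adjacent and $d(x,y)\le d(x',y)$. Write $\Phi(p)=(u,v)$ and $\Phi(q)=(u',v')$.

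First let $x\in I(x',y)$. By Step 1,

$$D(\Phi(p),\Phi(q))=[r(u)+r(v)]-[r(u')+r(v')].$$

By (10), the two brackets have means $1+r(y)$ and $r(y)$. So (7) holds with equality.

Now let $d(x,y)=d(x',y)$, and put $\hat u=\pi_v(x')$. Then $d(u,\hat u)\le1$. Since $x'\in R[x]$, we have $\pi_x(y)\in I(x',y)$, and hence $v\in I(x',y)$ by (9). Therefore $(\hat u,v)\in\Omega(x',y)$.

Moreover $d(x',\hat u)=d(x,u)$. If $\hat u=u$, this holds because $u\in I(x,y)\cap I(x',y)$. If $\hat u\ne u$, then $d(x,u)+1=d(x,\hat u)\le1+d(x',\hat u)$, and the opposite inequality is obtained in the same way.

So the minimum value for $q$ is at most that for $p$, and by symmetry the two are equal. Uniqueness gives $\Phi(q)=(\hat u,v)$, whence $D(\Phi(p),\Phi(q))\le1$. □

### 4.4. Optimality conditions

**Theorem 1.** *Let $G$ be a finite connected graph with unit edge lengths.*

1. *A move set is exact if and only if it contains all primitive pairs. In particular, $\rho(G)$ is the largest distance between the vertices of a primitive pair.*
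2. *A placement $X$ is optimal for $(P)$ if and only if, for every equivalence class $S$ of arcs, it cannot be improved by moving a subset of the facilities along primitive pairs of class $S$.*

**Proof.** By Lemmas 4, 5(2) and 7, it remains to show that synchronous arcs are equivalent and that rigid pairs belong to $T$. Indeed, rigid and primitive pairs then coincide, and synchronous pairs have the same class.

If a random map of $V\times V$ into itself fixes the diagonal and satisfies (7), then a fair choice of one of its two coordinates is a fractional polymorphism. Let $\Phi$ be the random map of Lemma 8 for $R=T$, and fix an outcome $\varphi=(g_1,g_2)$ of positive probability. Then $g_1$ and $g_2$ are admissible. For every arc $ab$ we have $g_1(a,b)=a$ and $g_2(a,b)=b$. A rigid pair $(x,y)$ is synchronous with an arc, so $(x,y)=\varphi(x,y)\in T$.

Let $S$ be an equivalence class. By Lemma 3(2), the map $Q_S\circ\Phi$ also fixes the diagonal and satisfies (7). Hence $g_S\circ\varphi$ is admissible. This operation sends an arc $ab$ to $b$ exactly when $ab\in S$. Therefore an arc of $S$ is not synchronous with any arc outside $S$. □

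**Remark 1.** The proof of Lemma 4(2) shows that a move set which is not exact already fails on an instance with $|V|(|V|-1)$ new facilities.

## 5. Algorithms

### 5.1. Finding the primitive pairs

**Theorem 2.** *The relation $T$, the classes of arcs, the primitive pairs and the number $\rho(G)$ can be computed in $O(|V|^2|E|)$ time.*

**Proof.** Compute the distance matrix and proceed as follows.

1. Let $R$ consist of the diagonal and the arcs.
2. While there are vertices $x$ and $w\notin R[x]$ such that no neighbour of $w$ is closer than $w$ to every vertex of $R[x]$, add $(x,w)$ and $(w,x)$ to $R$.
3. Form the classes generated by (E1) and (E2), using $R$ as $\sim$.
4. For every pair in $R$, test whether one chosen shortest path lies in a single class.

The inclusion $R\subseteq T$ is preserved in step 2. For if $w\notin T[x]$, then the first step from $w$ towards its gate in $T[x]$ approaches every vertex of $T[x]$. When step 2 stops, we can walk from any $w$ into $R[x]$, approaching every vertex of $R[x]$ at each step. The end of this walk is a gate of $w$. Thus $R=T$. Step 4 is justified by Lemma 3(1).

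To implement step 2, keep for each $x$ the arcs $ww'$ such that $w'$ is closer than $w$ to every vertex of $R[x]$, and count those leaving each $w$. An insertion into $R[x]$ costs $O(|E|)$ time, and there are at most $|V|^2$ insertions. Steps 3 and 4 take $O(|E|^2+|V|^3)$ time. □

### 5.2. Steepest descent

For a gated tolerance $R$, let $B_k(X)$ be the set of placements $Y$ with $(x_i,y_i)\in R^k$ for all $i$. Put $B_0(X)=\{X\}$.

**Theorem 3.** *Let $R$ be any gated tolerance of $G$, for instance $T$. Starting from a placement $X^0$, let $X^{k+1}$ be any minimizer of $F$ on $B_1(X^k)$. Then*

$$F(X^k)=\min\{F(Y):Y\in B_k(X^0)\}\qquad\text{for all }k\ge0.$$

*In particular, $X^k$ is optimal as soon as $B_k(X^0)$ contains an optimal placement.*

**Proof.** Put $X=X^0$ and $Z=X^1$. By induction it suffices to show, for $k\ge1$, that the subset $B_k(Z)$ of $B_{k+1}(X)$ contains a minimizer of $F$ on $B_{k+1}(X)$. Choose such a minimizer $Y\in B_{k+1}(X)$ with $\sum_i d(z_i,y_i)$ least.

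Let $\Phi$ be the map of Lemma 8 for $R^k$. Define random placements $U,W$ by $(u_i,w_i)=\Phi(z_i,y_i)$. Applying (4) and (5) to a random coordinate of $\Phi$, we get $u_i,w_i\in I(z_i,y_i)$ and

$$\mathbf E\,d(z_i,u_i)=\mathbf E\,d(y_i,w_i),\qquad\mathbf E\,[F(U)+F(W)]\le F(Z)+F(Y).\tag{11}$$

By convexity, $W\in B_{k+1}(X)$.

Choose $t_i\in R[x_i]$ with $(t_i,y_i)\in R^k$. This pair is fixed by $\Phi$, so (7) and (11) give

$$\mathbf E\,[d(z_i,u_i)+d(u_i,t_i)]=\mathbf E\,[d(w_i,y_i)+d(u_i,t_i)]\le d(z_i,t_i).$$

Hence almost surely $u_i\in I(z_i,t_i)\subseteq R[x_i]$, that is, $U\in B_1(X)$.

Consequently $F(U)\ge F(Z)$ and $F(W)\ge F(Y)$. By (11), equality holds almost surely. The choice of $Y$ gives $W=Y$, and then (11) gives $U=Z$. Thus $(z_i,y_i)\in R^k$ for all $i$. □

**Remark 2.** The theorem counts steps only. On $K_3$ a single step is the whole problem $(P)$, which is NP-hard.

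## 6. Particular classes of graphs

A graph is *weakly modular* if the following two conditions hold whenever $d(t,x)=d(t,y)=k$:

- **(TC)** if $x,y$ are adjacent, they have a common neighbour at distance $k-1$ from $t$;
- **(QC)** if $d(x,y)=2$ and $x,y$ have a common neighbour at distance $k+1$ from $t$, they also have one at distance $k-1$.

The *quasi-median* graphs are the weakly modular graphs without induced $K_4^-$ and $K_{2,3}$. The finite ones are exactly the retracts of Cartesian products of complete graphs [4, 19]. Here a *retract* is a subgraph onto which there is a map that fixes its vertices and does not increase distances.

**Lemma 9.** *If $G$ is a retract of $H_1\square\cdots\square H_m$, then $\rho(G)\le\max_j\operatorname{diam}H_j$.*

**Proof.** The function $F$ extends to the product, where it is a sum $\sum_jF_j$ with $F_j$ depending only on the $j$th coordinates. If $F(Y)<F(X)$, then $F_j(Y)<F_j(X)$ for some $j$. Replace the $j$th coordinates of $X$ by those of $Y$ and apply the retraction. The result is better than $X$, and no facility has moved farther than $\operatorname{diam}H_j$. □

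### 6.1. Quasi-median graphs

**Theorem 4.** *$\rho(G)=1$ if and only if $G$ is quasi-median.*

**Proof.** Lemma 9 gives sufficiency. Conversely, assume that $\rho(G)=1$, so that the only primitive, or rigid, pairs are the arcs.

Let $d(x,y)=2$, and suppose that $x,y$ have distinct common neighbours $z,z'$. The gate of $y$ in $T[x]$ lies in $I(y,z)\cap I(y,z')=\{y\}$. Thus $x\sim y$, and therefore $xz\not\equiv zy$. This excludes an induced $K_4^-$, all of whose arcs are equivalent. It also excludes an induced $K_{2,3}$, since a third common neighbour $z''$ would give $xz\equiv z'y\equiv xz''\equiv zy$.

To verify (QC), let $z$ be the given common neighbour of $x$ and $y$. Suppose that it is the only one. Since $(x,y)$ is not rigid, $g(x,y)=z$ with positive probability. Then $\mathbf E\,d(g(x,y),t)>k$, contrary to (3). So there is another common neighbour $z'$. For the class $S$ of $xz$ we have $Q_S(x,y)=(z,z')$ and $Q_S(t,t)=(t,t)$. Lemma 3(2) gives $d(z,t)+d(z',t)\le2k$, whence $d(z',t)=k-1$.

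To verify (TC), let $C$ be the synchrony class of the arc $xy$. By Lemma 6 the set $R_C[x]$ is gated. It consists of $x$ and some of its neighbours, including $y$. The gate of $t$ in this set is equidistant from $x$ and $y$. It is therefore adjacent to both and has distance $k-1$ from $t$. □

### 6.2. Locally connected and weakly median graphs

Call a graph with at least two vertices *prime* if its only gated sets are the singletons and the whole vertex set. A graph is *locally connected* if the neighbours of each vertex induce a connected subgraph.

For *weakly median* graphs we need only the following result of Bandelt and Chepoi [1, 3]. Every finite weakly median graph $G$ is a retract of a Cartesian product of prime graphs, each isomorphic to a gated subgraph of $G$.

**Theorem 5.** (1) *Any two distinct vertices of a prime gated subgraph of $G$ form a primitive pair.*

(2) *If $G$ is locally connected, then $V\times V$ is the only exact move set.*

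(3) *If $G$ is weakly median, then $\rho(G)$ is the largest diameter of a prime gated subgraph of $G$.*

**Proof.** (1) Let $x$ be a vertex of a prime gated subgraph $H$, and let $C$ be the synchrony class of an arc of $H$ leaving $x$. By Lemmas 1 and 6, $R_C[x]\cap V(H)$ is gated in $H$. It has at least two vertices, so it equals $V(H)$.

(2) A gated set containing an edge contains every common neighbour of its ends. By local connectivity it then contains all neighbours of both ends, and so it equals $V$. Thus $G$ is prime, and (1) applies.

(3) The lower bound follows from (1) and the upper bound from Lemma 9. □

For example, join two of the integers $0,1,\dots,2m$ when they differ by 1 or 2. This strip of triangles is weakly median and locally connected, so it has $\rho=m$.

**Remark 3.** The *sweakly modular* graphs are the weakly modular graphs without induced $K_4^-$ and without an isometric copy of $K_{3,3}$ minus an edge. They include the orientable modular graphs. The balls of their thickening $G^\Delta$ are gated in $G$; see [6] and [16, Lemma 2.16]. Hence being equal or adjacent in $G^\Delta$ is a gated tolerance. For the objectives $(P)$ with unit edge lengths, Theorems 1 and 3 therefore carry local optimality and the distance bound for steepest descent in $G^\Delta$ (compare [12, 15, 16]) from orientable modular graphs to all sweakly modular graphs.

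## 7. Conclusions and open problems

For every finite connected graph with unit edge lengths, we have described the smallest set of moves that certifies optimality in the multifacility location problem, and we have shown how to compute it. The property observed in [7] for median graphs holds precisely for the quasi-median graphs.

Unit lengths were used in Lemma 3 and in the last step of Lemma 8. We do not know whether a similar description holds for arbitrary finite metric spaces. It would also be of interest to find the least number of new facilities needed to refute a move set that is not exact, for which Remark 1 gives a quadratic upper bound. Finally, when moves along edges are not exact, one may ask for which graphs their local minima are within a constant factor of the optimum.
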